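# ON POINTWISE ADAPTIVE CURVE ESTIMATION BASED ON INHOMOGENEOUS AND CORRUPTED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is to be estimated at a point from unevenly spread observations, of which an adversary has replaced $m$. We extend the adaptive upper bound of Gaïffas [12] to this setting. For a design density of index $\beta$ and smoothness $s$, outliers add the optimal term $(m/n)^{s/(1+s+\beta)}$ to the rate, up to a slowly varying factor. The noise needs neither moments nor a known scale. For an arbitrary design, we characterise up to constants the accuracies that one estimator can reach simultaneously over several smoothness classes and numbers of outliers. When the outliers determine the rate, we find the exact minimax constant and the exact payment for adaptation. This payment is the factor $2^{s/(1+s+\beta)}$ for unknown smoothness, and $2^{(1+\beta)/(1+s+\beta)}$ for unknown $m$.

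**Mathematics Subject Classification.** 62G05, 62G08, 62G35.

**Keywords and phrases.** Adaptive estimation, adversarial outliers, exact constants, inhomogeneous data.

## 1. Introduction

### 1.1. The model

The *clean sample* consists of $n$ pairs $(X_i,Y_i)\in\mathbb R^2$ with

$$Y_i=f(X_i)+\xi_i. \tag{1.1}$$

Given the design $\mathfrak X=(X_1,\dots,X_n)$, the $\xi_i$ are independent and satisfy

$$\mathbb P(\xi_i<u\mid\mathfrak X)\ge\tfrac12+G(u),\qquad \mathbb P(\xi_i>-u\mid\mathfrak X)\ge\tfrac12+G(u),\qquad u>0. \tag{1.2}$$

Here $G:[0,\infty)\to[0,1/2]$ is an unknown nondecreasing function with $G(0)=0$. In the *Gaussian case*, the $\xi_i$ are $N(0,\sigma^2)$ given $\mathfrak X$, and $G(u)=\Phi(u/\sigma)-1/2$.

An adversary, who knows $f$, sees the clean sample and may randomise, replaces at most $m$ pairs by arbitrary ones. From the resulting *observed sample*, we estimate $f(x_0)$.

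### 1.2. Motivations

Gaïffas [12, Th. 2] treats the Gaussian case with $\sigma$ known and $m=0$. The design is i.i.d., with an unknown density that varies regularly at $x_0$ with index $\beta>-1$. His estimator adapts to the smoothness $s$ at the rate $(\log n/n)^{s/(1+2s+\beta)}$, up to a slowly varying factor. Dependent data were later studied by Delattre and Gaïffas [7], and heavy-tailed noise by Reiss *et al.* [17] and Chichignoud and Lederer [5]. In these works the noise is centred at each design point, which excludes false records. Yet a few false records can outnumber the true ones where data are scarce.

For adversarial outliers, Zhao and Wan [19] obtain rates for Lipschitz functions and a design density bounded from below. The closest work on adaptation is Liu and Gao [16], on pointwise density estimation with a contaminated fraction $\varepsilon$. They find the term $\varepsilon^{s/(1+s)}$. They also show that one can adapt, up to logarithms, to either $s$ or $\varepsilon$, but not to both.

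We prove three results.

- Theorem 2 of [12] extends to $m=o(n)$ outliers and to unknown noise without moments, with the optimal dependence on $m$ (Theorem 2 and Proposition 1).
- For every design, a single modulus of continuity determines, up to constants, which accuracies are simultaneously attainable (Theorems 1 and 3).
- When the outliers determine the rate, the minimax risk and both payments for adaptation have exact asymptotics (Theorem 4).

To our knowledge, the last two results have no earlier counterpart, even for an equispaced or uniform design. We use several classical ideas: the minimax bias of the median (Huber [14]), moduli of continuity in robust estimation (Donoho and Liu [9], Chen *et al.* [4]), optimal recovery (Donoho [8]) and between-class moduli (Cai and Low [3]).

### 1.3. Organisation of the paper

Section 2 defines the estimators. Upper bounds are in Section 3, and lower bounds and exact constants in Section 4. Section 5 contains the proofs, and the appendix lists what we use about regular variation.

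## 2. Construction of the adaptive procedures

Fix an integer $K\ge0$ and $D>0$. Let $V_K$ be the space of polynomials of degree at most $K$, and put

$$I_h:=[x_0-h,x_0+h],\qquad \operatorname{osc}g(I):=\inf_{P\in V_K}\sup_I|g-P|.$$

A *modulus* is a continuous nondecreasing function $\omega:(0,\delta]\to(0,\infty)$, with $\delta=\delta(\omega)<\infty$, such that $\omega(2h)\le2^{K+2}\omega(h)$ whenever $2h\le\delta$. The sum of two moduli is defined on the smaller of their domains. We set

$$\mathcal F(\omega):=\{g:\mathbb R\to\mathbb R\text{ Borel}:\ \operatorname{osc}g(I_h)\le\omega(h)\text{ for }0<h\le\delta\}.$$

### 2.1. A sign test with monotone weights

A *weight* is a function $w:\mathbb R\to[0,\infty)$ that is monotone on some interval and zero outside it. Let $\lambda_n:=8(D+5)\log n$. A function $g$ *fits* a sample $(x_i,y_i)_{i\le n}$ if, for every weight $w$ and both signs,

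$$\sum_i w(x_i)\big(2\cdot\mathbf 1\{\pm(y_i-g(x_i))>0\}-1\big)\le\Big(\lambda_n\sum_i w(x_i)^2\Big)^{1/2}. \tag{2.1}$$

Let $\operatorname{out}(g)\le n$ be the least number of observed pairs that must be replaced to obtain a sample that $g$ fits.

Inverting multiscale tests on residuals is an idea of Dümbgen and Johns [11], Dümbgen [10] and Davies *et al.* [6]. The count $\operatorname{out}(g)$ is in the spirit of regression depth [18]. Using all monotone weights makes the test suitable for every design.

### 2.2. Adaptive bandwidth selection

Let $m$ be an upper bound on the number of outliers. With $\widehat N(h)$ the number of observed design points in $I_h$, put

$$\tau(h):=\big(\log n/\widehat N(h)\big)^{1/2}+m/\widehat N(h).$$

Following the principle of Lepski [15], let $\widehat h$ be the largest $h\in\{1,\frac12,\frac14,\dots\}$ for which some $g$ satisfies

$$\operatorname{out}(g)\le m\quad\text{and}\quad\operatorname{osc}g(I_h)\le\tau(h). \tag{2.2}$$

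The estimator $\widehat f_n$ is the supremum of $g(x_0)$ over the functions $g$ satisfying (2.2) at $\widehat h$, and is $0$ if no bandwidth qualifies. Its only parameters are $K$, $D$ and $m$.

### 2.3. Prescribed accuracies

Let $\Theta$ be any set of pairs $\theta=(\omega,m)$, and let $R:\Theta\to(0,\infty)$. A *candidate* is an interval

$$[g(x_0)-R(\theta),\,g(x_0)+R(\theta)],\qquad\theta=(\omega,m)\in\Theta,\quad g\in\mathcal F(\omega),\quad\operatorname{out}(g)\le m.$$

Retain the candidates that meet every candidate. They meet pairwise, so they have a common point. Let $\widehat f_n^R$ be the smallest such point, or $0$ if nothing is retained. This is a variant of the intersection rule of Goldenshluger and Nemirovski [13].

**Remark.** We do not address computation. Our upper bounds hold everywhere on measurable events, so probabilities and expectations may be read as outer ones.

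## 3. Assessment of the procedures: upper bounds

### 3.1. Conditionally on the design

Call a function $u$ *$(m,\lambda)$-hidden* if, for some $A\subset\{1,\dots,n\}$,

$$\sum_{i\in A}G(|u(X_i)|)\le m\quad\text{and}\quad\sum_{i\notin A}G(|u(X_i)|)^2\le\lambda. \tag{3.1}$$

The outliers conceal $u$ on $A$, and the noise conceals it elsewhere. Define

$$\Delta(\omega,m,\lambda):=\sup\{|u(x_0)|:\ u\in\mathcal F(\omega)\text{ is }(m,\lambda)\text{-hidden}\}.$$

**Theorem 1.** *Let $\eta\in(0,1]$ and $n\ge4$. There is $C_0=C_0(K,D,\eta)$ such that, for every design, the following holds on an event of conditional probability at least $1-n^{-D}$. For every $m$ and every replacement of at most $m$ pairs, we have $\operatorname{out}(f)\le m$, and*

$$|g(x_0)-f(x_0)|\le(1+\eta)\,\Delta\big(\omega,\ (1+\eta)(m+\operatorname{out}(g)),\ C_0\log n\big) \tag{3.2}$$

*for every function $g$ and modulus $\omega$ with $f-g\in\mathcal F(\omega)$.*

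**Corollary 1.** *Suppose that, for all $\theta=(\omega,m)$ and $\theta'=(\omega',m')$ in $\Theta$,*

$$R(\theta)+R(\theta')\ge(1+\eta)\,\Delta\big(\omega+\omega',\ (1+\eta)(m+m'),\ C_0\log n\big). \tag{3.3}$$

*Then, on the event of Theorem 1, $|\widehat f_n^R-f(x_0)|\le R(\omega,m)$ for each $(\omega,m)\in\Theta$ such that $f\in\mathcal F(\omega)$ and at most $m$ pairs were replaced.*

Indeed, the interval of radius $R(\omega,m)$ centred at $f(x_0)$ is a candidate, and it is retained by (3.2) and (3.3).

**Remark.** The constants depend on neither the design nor the noise. In contrast with [12, Th. 1], no eigenvalue of a design matrix appears.

### 3.2. Minimax adaptive upper bound

Write $\mathrm{RV}(a)$ for the positive continuous functions that vary regularly at $0$ with index $a$. The design assumption of [12] is the following.

**(D)** The $X_i$ are i.i.d. with a density $\mu$ that is symmetric about $x_0$ near $x_0$, and $\mu(x_0+\cdot)\in\mathrm{RV}(\beta)$ with $\beta>-1$.

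Write $\mu(I)=\int_I\mu$. For $\omega\in\mathrm{RV}(s)$, let $h_n$ and $\bar h_n$ be the smallest solutions of

$$n\mu(I_h)\,\omega(h)^2=\sigma^2\log n\qquad\text{and}\qquad n\mu(I_h)\,\omega(h)=\sqrt{2\pi}\,\sigma m, \tag{3.4}$$

respectively. Outside the Gaussian case, $\sigma$ is any positive constant. Put $r_n(\omega):=\omega(h_n)$ and $\bar r_n(\omega,m):=\omega(\bar h_n)$, with $\bar h_n=\bar r_n=0$ if $m=0$. Then $r_n$ is the rate of [12], and

$$\bar r_n(\omega,m)=(m/n)^{\alpha}\ell(m/n),\qquad\alpha:=\frac{s}{1+s+\beta}, \tag{3.5}$$

with $\ell$ slowly varying.

As in [12], $\mathcal F_\delta(\omega,Q)$ is the set of $f$ with $\|f\|_\infty\le Q$ and $\operatorname{osc}f(I_h)\le\omega(h)$ for $h\le\delta$. For $p>0$, let

$$\mathcal R_n(\widetilde f_n;\mathcal F,m):=\sup\big(\mathbb E|\widetilde f_n-f(x_0)|^p\big)^{1/p},$$

where the supremum is over $f\in\mathcal F$ and over adversaries replacing at most $m$ pairs. Whenever this risk is considered, we take $D\ge2p$ and truncate our estimators to $[-n,n]$.

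**Theorem 2.** *Assume that*

- *(D) holds and $\liminf_{u\to0}G(u)/u>0$;*
- *$\omega\in\mathrm{RV}(s)$ for some $s\in(0,K+1]$, and $p,Q>0$;*
- *$m=m_n=o(n)$ and $\delta_n\ge h_n\vee\bar h_n$.*

*Then the estimator of Section 2.2 satisfies*

$$\mathcal R_n\big(\widehat f_n;\mathcal F_{\delta_n}(\omega,Q),m\big)=O\big(r_n(\omega)+\bar r_n(\omega,m)\big).$$

With Gaussian noise and $m=0$, this is the bound of [12, Th. 2], obtained without knowing $\sigma$. By (3.4), that bound persists as long as $m=O(\log n/r_n)$.

### 3.3. Explicit examples

**Example.** If $\mu(x)\propto|x-x_0|^\beta$ near $x_0$ and $\omega(h)=h^s$, the rate is

$$(\log n/n)^{s/(1+2s+\beta)}+(m/n)^{s/(1+s+\beta)}.$$

**Example.** Take Gaussian noise, $K=1$ and $\omega(h)=h^2$. Place $n_1$ points at $x_0+a$ and $n_2$ points at $x_0+b$, where $0<2a\le b\le\delta$. Put $e_j=m/n_j+(\lambda/n_j)^{1/2}$. If $e_1$ and $e_2$ are below a small constant, linear extrapolation gives

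$$\Delta(\omega,m,\lambda)\asymp ab+\sigma e_1+\sigma(a/b)e_2,$$

and polynomials of degree at most two attain this order. If $n_2\le2m$, then $\Delta=\infty$ however large $n_1$ is. So the amount of data nearest to $x_0$ does not by itself determine robustness.

## 4. Minimax adaptive optimality of the procedures

In this section the noise is Gaussian. The adversaries in the lower bounds alter only responses.

### 4.1. Lower bounds

Condition (3.3) is necessary, up to constants, for each design.

**Theorem 3.** *There are $c>0$ and $n_0$, depending only on $K$ and $D$, with the following property. Fix any deterministic design of size $n\ge n_0$. Suppose that an estimator satisfies*

$$\mathbb P\{|\widetilde f_n-f(x_0)|>R(\theta)\}\le n^{-D}$$

*for all $\theta=(\omega,m)\in\Theta$, all $f\in\mathcal F(\omega)$ and all adversaries replacing at most $m$ pairs. Then, for all $\theta,\theta'\in\Theta$ with $m+m'\ge\log n$,*

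$$R(\theta)+R(\theta')\ge c\,\Delta\big(\omega+\omega',\ c(m+m'),\ c\log n\big).$$

**Proposition 1.** *Assume (D). Let $\omega\in\mathrm{RV}(s)$ with $s>0$, fix $\delta,Q,p>0$, and let $1\le m=o(n)$. There is $c>0$ such that, for large $n$, every estimator satisfies*

$$\mathcal R_n(\widetilde f_n;\{0\},m)+\mathcal R_n\big(\widetilde f_n;\mathcal F_\delta(\omega,Q),0\big)\ge c\,\bar r_n(\omega,m).$$

Thus the term $\bar r_n$ in Theorem 2 and the threshold $m\asymp\log n/r_n$ are optimal. The term $r_n$ is the adaptive rate already for $m=0$, see [12, Th. 3].

The proposition also gives the analogue of the impossibility result in [16]. If $m=\lceil n^a\rceil$ with $0<a<1$, then $r_n=o(\bar r_n)$ for all small $s$. Hence an estimator that attains $r_n$ on clean data for every $s$ has no polynomial rate with $m$ outliers, even at $f=0$. By Theorem 2, a prescribed number $m=n^{o(1)}$ of outliers costs nothing for any $s$.

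### 4.2. The exact payment for adaptation

Let $\nu(\mathrm dt):=\frac{1+\beta}2|t|^\beta\mathrm dt$, and consider the extremal problem

$$E_s:=\sup\Big\{|g(0)|:\ \operatorname{osc}g([-t,t])\le t^s\text{ for all }t>0,\ \int|g|\,\mathrm d\nu\le1\Big\}. \tag{4.1}$$

For $K=0$ the extremal function is $(E_s-2|t|^s)_+$, which gives $E_s=2^{1-\alpha}\alpha^{-\alpha}$. For $\omega(h)=Lh^s$ on $(0,\delta]$, put

$$\psi_n=\psi_n(\omega,m):=E_s\,\bar r_n(\omega,m).$$

**Theorem 4.** *Assume (D), and fix $p\ge1$ and $\delta,Q,\eta>0$. Let $\omega(h)=Lh^s$ with $0<s\le K+1$, let $m=o(n)$, and write $\mathcal R_n$ for $\mathcal R_n(\,\cdot\,;\mathcal F_\delta(\omega,Q),m)$. The following hold for large $n$.*

1. *An estimator that uses $\omega$ and $m$, but neither $\sigma$ nor $\mu$, has $\mathcal R_n\le(1+\eta)\psi_n+O(r_n)$.*
2. *Given $m$ and a compact set $\Sigma\subset(0,K+1]\times(0,\infty)$, one estimator has $\mathcal R_n\le(1+\eta)2^{\alpha}\psi_n+O(r_n)$ for every $(s,L)\in\Sigma$.*
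3. *Given $\omega$, one estimator has $\mathcal R_n\le(1+\eta)2^{1-\alpha}\psi_n+O(r_n)$ for every sequence $m=o(n)$.*

*If $r_n=o(\bar r_n)$, the three constants are exact. More precisely, $\liminf_n\mathcal R_n/\psi_n$ is*

- *at least $1$ for every estimator;*
- *at least $2^\alpha$ if $\mathcal R_n(\widetilde f_n;\{0\},m)=o(\psi_n)$;*
- *at least $2^{1-\alpha}$ if $\mathcal R_n(\widetilde f_n;\mathcal F_\delta(\omega,Q),0)=o(\psi_n)$.*

The second lower bound applies to any estimator that attains the rate of Theorem 2 for some larger smoothness. The third applies to any estimator that attains it on clean data. The product of the two payments is always $2$.

**Remark.** The estimators in parts 2 and 3 use $\sigma$ and $\mu$ through the radii $R$. We do not determine exact constants when $\bar r_n=O(r_n)$.

## 5. Proofs

We take $x_0=0$. The constants $c$ and $C$ may change from line to line.

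### 5.1. Preparatory results and proof of Theorems 1 and 2

The first lemma shows that monotone weights suffice, although functions in $\mathcal F(\omega)$ can be very irregular.

**Lemma 1.** *For $\eta\in(0,1]$ there is $q=q(K,\eta)$ with the following property. For every modulus $\omega$ and $u\in\mathcal F(\omega)$, there are $v\in\mathcal F(\omega)$ and a function $\varphi$ such that*

$$|u(0)|\le(1+\eta)|v(0)|,\qquad|v|\le|\varphi|\le|u|,\qquad\varphi u\ge0,$$

*and $\mathbb R$ splits into at most $q$ intervals on each of which $\varphi$ is monotone and does not change sign.*

We work conditionally on the design. After enlarging the probability space, $\xi_i$ is the quantile transform of $U_i$, where the $U_i$ are independent and uniform on $(0,1)$. Let $\varepsilon_i:=\operatorname{sign}(U_i-\frac12)$ and $\|w\|^2:=\sum_iw(X_i)^2$. By (1.2), for $u>0$,

$$U_i>\tfrac12-G(u)\ \Rightarrow\ \xi_i>-u,\qquad U_i<\tfrac12+G(u)\ \Rightarrow\ \xi_i<u. \tag{5.1}$$

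**Lemma 2.** *Let $\zeta\in(0,1)$ and $n\ge4$. With probability at least $1-n^{-D}$, for all weights $w$, all weights $t\le1/2$ and both signs,*

$$\Big|\sum_iw(X_i)\varepsilon_i\Big|\le\lambda_n^{1/2}\|w\|, \tag{5.2}$$

$$\#\{i:0<\pm(U_i-\tfrac12)<t(X_i)\}\ge(1-\zeta)\sum_it(X_i)-C(D,\zeta)\log n. \tag{5.3}$$

Both lemmas are proved after Theorem 1.

*Proof of Theorem 1.* We work on the event of Lemma 2 with $\zeta=\eta/8$. By (5.1), $2\cdot\mathbf 1\{\pm\xi_i>0\}-1\le\pm\varepsilon_i$. So $f$ fits the clean sample by (5.2), and $\operatorname{out}(f)\le m$.

Apply Lemma 1 to $u=f-g$. For $\kappa\in(0,1]$, put

$$M:=m+\operatorname{out}(g),\qquad t:=G(|\varphi|),\qquad w:=\min(t/\kappa,1),\qquad S:=\sum_iw(X_i)t(X_i).$$

The restrictions $w_1,\dots,w_q$ of $w$ to the intervals of Lemma 1 are weights with disjoint supports. For a given sample, let $Z$ be the sum over $j$ of the left side of (2.1) with weight $w_j$ and with the sign of $\varphi$ on the $j$-th interval.

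The function $g$ fits a sample that differs from the clean one in at most $M$ pairs. One replacement changes $Z$ by at most $2$, and the sum of the squared weights by at most $1$. By the Cauchy–Schwarz inequality, the clean sample therefore satisfies

$$Z\le2M+\big(q\lambda_n(\|w\|^2+M)\big)^{1/2}.$$

We now bound $Z$ from below. If $\varphi(X_i)>0$, then $Y_i-g(X_i)\ge\xi_i+\varphi(X_i)$, so (5.1) gives

$$2\cdot\mathbf 1\{Y_i>g(X_i)\}-1\ge\varepsilon_i+2\cdot\mathbf 1\{0<\tfrac12-U_i<t(X_i)\}.$$

The case $\varphi(X_i)<0$ is symmetric. Apply (5.2) to each $w_j$. Apply (5.3) to the weights $t\mathbf 1\{w_j>z\}$ and integrate over $z\in(0,1)$. This yields

$$Z\ge2(1-\zeta)S-(q\lambda_n)^{1/2}\|w\|-C\log n.$$

Since $\|w\|^2\le S/\kappa$, the two bounds and the arithmetic–geometric mean inequality give $(1-2\zeta)S\le(1+\zeta)M+C\kappa^{-1}\log n$. Hence

$$S\le(1+\eta/2)M+C_1\kappa^{-1}\log n,$$

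with $C_1=C_1(K,D,\eta)$.

Choose $\kappa=\min\{1,2C_1\log n/(\eta M)\}$ and $A=\{i:t(X_i)\ge\kappa\}$, so that

$$S=\sum_{i\in A}t(X_i)+\kappa^{-1}\sum_{i\notin A}t(X_i)^2.$$

If $\kappa<1$, then $S\le(1+\eta)M$. If $\kappa=1$, then $A$ is empty. In both cases $\kappa S\le C_0\log n$. Thus $\varphi$, and with it $v$, is $((1+\eta)M,C_0\log n)$-hidden. Since $|u(0)|\le(1+\eta)|v(0)|$, this proves (3.2). □

*Proof of Lemma 1.* We may assume $u(0)\ne0$. Put $\zeta=\eta/8$. In this proof, "bounded" means bounded in terms of $K$ and $\eta$.

A *scale* is a number $h=2^{-j}\delta$ with $j\ge0$, and its *shell* is $\{h/2<|x|\le h\}$. Choose $P_h(x)=\sum_kc_k(h)x^k\in V_K$ within $\omega(h)$ of $u$ on $I_h$. Let $a(h):=\max_k|c_k(h)|h^k$, attained at $k=k(h)$. By equivalence of norms on $V_K$,

$$|c_k(h)-c_k(h')|\,h'^k\le C\omega(h)\qquad\text{for }h'\le h. \tag{5.4}$$

Call a scale *large* if $a(h)>\Gamma\omega(h)$, and *small* otherwise. In Step 1 we choose a bounded integer $B$, and then a bounded $\Gamma$.

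*Step 1: large scales.* Let $h$ be large, with $2h\le\delta$. If $\Gamma$ is large enough, (5.4) and the doubling of $\omega$ give $|c_l(2h)-c_l(h)|h^l\le a(h)/4$ for all $l$. Since $2\cdot\frac34>\frac54$, it follows that

$$k(2h)\ge k(h). \tag{5.5}$$

Call a large scale $h$ *regular* if $2^Bh\le\delta$ and $k(2^{-B}h)=k(h)=k(2^Bh)=:k$. Use the maximality of $k$ at $2^{-B}h$ when $l<k$, and at $2^Bh$ when $l>k$. With (5.4), this gives

$$|c_l(h)|h^l\le2^{-B}a(h)+C_B\,\omega(h),\qquad l\ne k.$$

For suitable $B$ and $\Gamma$ we obtain

$$|u(x)-c_k(h)x^k|\le\zeta|c_k(h)x^k|\qquad\text{for }h/4\le|x|\le h, \tag{5.6}$$

and this also holds at $x=0$ if $k=0$.

Consider a string of consecutive regular scales with the same $k$. Let $x,y$ lie in the union of their shells, on the same side of $0$, with $|x|\le|y|$. We claim that

$$u(y)/u(x)\ge1-4\zeta. \tag{5.7}$$

If $k=0$, compare both values with $u(0)$ using (5.6). If $k\ge1$ and $|y|\le2|x|$, then (5.6) gives $u(y)/u(x)\ge(y/x)^k(1-\zeta)/(1+\zeta)$. This is at least $1$ when $y=2x$, so repeated doubling proves (5.7).

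*Step 2: cutting off.* At a small scale, $\sup_{I_h}|u|\le\Gamma'\omega(h)$, where $\Gamma'=(K+1)\Gamma+1$. Since $u(0)\neq0$, the integers $\lfloor\log_2\omega(h)\rfloor$ are bounded below as $h$ ranges over the small scales. List their distinct values as $l_1<l_2<\cdots$, and put $N_0=\lceil4\Gamma'/\zeta\rceil$.

If there are fewer than $N_0$ values, set $H=\delta$ and $\chi=\mathbf 1_{I_\delta}$. Otherwise choose small scales $b_1<\dots<b_{N_0}$ giving the first $N_0$ values, and set

$$H=b_{N_0},\qquad\chi=N_0^{-1}\sum_i\mathbf 1_{I_{b_i}}.$$

In this case $\sum_{i:\,b_i<h}\omega(b_i)\le4\omega(h)$. As $\operatorname{osc}$ is a seminorm, in both cases

$$v_1\in\mathcal F((1+\zeta)\omega),\ \ |v_1|\le|u|\quad\Longrightarrow\quad\chi v_1\in\mathcal F((1+2\zeta)\omega). \tag{5.8}$$

From the scales $h\le H$, remove the blocks $\{h:\lfloor\log_2\omega(h)\rfloor=l_i\}$, $i\le N_0$. At most $N_0+1$ strings of large scales remain. By (5.5), each splits into at most $K+1$ strings with constant $k(h)$. From each of these, remove $B$ scales at each finite end. All remaining scales are regular, and they form a bounded number of strings.

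The removed shells form a bounded number of zones $\{a<|x|\le b\}$ with $\omega(b)\le2^{K+3}\omega(a)$. If $a=0$, we read $\omega(0)$ as $\omega(0+)$.

*Step 3: the zones.* Fix such a zone and $\zeta'\in(0,1)$. Choose radii $a=t_0<\dots<t_{N_1}$, one of which is $b$, such that $\omega(t_i)\le(1+\zeta')\omega(t_{i-1})$ and either $t_{N_1}=\delta$ or $\omega(t_{N_1})\ge\omega(b)/\zeta'$. Their number can be bounded in terms of $K$ and $\zeta'$. Let $P_{t_i}\in V_K$ be within $\omega(t_i)$ of $u$ on $I_{t_i}$. For $x$ in the zone, replace $u(x)$ by the point nearest to $0$ in

$$\bigcap_{i:\,t_i\ge|x|}\big[P_{t_i}(x)-\omega(t_i),\,P_{t_i}(x)+\omega(t_i)\big].$$

This interval contains $u(x)$, so the new function lies between $0$ and $u$. On the zone it is piecewise in $V_K$, with a number of pieces bounded in terms of $K$ and $\zeta'$.

Its oscillation on $I_h$ is unchanged for $h\le a$, and is at most $\omega(t_i)\le(1+\zeta')\omega(h)$ for $t_{i-1}<h\le t_i$. For $t_{N_1}<h\le\delta$, the modification has size at most $2\omega(b)\le2\zeta'\omega(h)$. So the new function belongs to $\mathcal F((1+2\zeta')\omega)$.

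Treat the zones in turn, each time using the current function and the current multiple of $\omega$. Their number is bounded, so a small enough $\zeta'=\zeta'(K,\eta)$ produces $v_1\in\mathcal F((1+\zeta)\omega)$.

Set $v=(1-4\zeta)\chi v_1$. Then $v\in\mathcal F(\omega)$ by (5.8), and $(1+\eta)|v(0)|\ge|u(0)|$. Let $\varphi=v_1$ on the zones and at $0$, and $\varphi=0$ outside $I_H$. On each side of each regular string, let $\varphi(x)$ have the sign of $u(x)$ and absolute value $\inf_{|y|\ge|x|}|u(y)|$, where $y$ ranges over that side of the string. Then $|v|\le|\varphi|$ by (5.7), and $\varphi$ has the other stated properties by construction. □

*Proof of Lemma 2.* Sort the design. Read from a suitable starting index, to the left or to the right, a weight becomes a nonincreasing sequence, which we pad with zeros. There are at most $2n$ choices of start and direction. We fix one and relabel the indices accordingly.

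Let $M_j$ be the largest absolute partial sum of the $\varepsilon_i$ within the block $2^j\le i<2^{j+1}$. Abel summation and the bound $\sum_j2^jw_{2^j}^2\le2\|w\|^2$ give

$$\Big|\sum_iw_i\varepsilon_i\Big|\le\sum_jw_{2^j}M_j\le\|w\|\Big(2\sum_j2^{-j}M_j^2\Big)^{1/2}.$$

The $M_j$ are independent, and $\mathbb P(2^{-j}M_j^2>z)\le2e^{-z/2}$ by Hoeffding's maximal inequality. Hence $\mathbb E\exp(2^{-j}M_j^2/4)\le3$. So (5.2) fails with probability at most $2n\cdot3^{1+\log_2n}e^{-\lambda_n/8}\le n^{-D}/2$.

For (5.3) we use a geometric grid, as in Birgé [2]. Put $\gamma=1+\zeta/3$. Let $i^+$ be the least number of the form $\lfloor\gamma^j\rfloor$ that is at least $i$, so that $i^+\le\gamma i$. Define $t_i'$ by rounding $t_{i^+}$ down to a power of $\gamma$, or to $0$ if $t_{i^+}<1/n$. Then $t_i'\le t_i$. Integrating the inequality $\#\{i:t_{i^+}>z\}\ge\gamma^{-1}\#\{i:t_i>z\}-1$ over $z\in(0,1/2)$, and accounting for the rounding, we get

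$$\sum_it_i'\ge\gamma^{-2}\sum_it_i-2.$$

The sequence $t'$ is a monotone path in a grid whose sides are $O(\log n)$, so there are at most $n^C$ possibilities for it. For each of them, Chernoff's bound shows that the corresponding count is at least $(1-\zeta/3)\sum_it_i'-z$, except with probability $e^{-\zeta z/3}$. A union bound with $z=C(D,\zeta)\log n$ completes the proof. □

Under (D), let $N(I)$ be the number of clean design points in $I$. Let $\mathcal D_n$ be the event that, for all intervals $I$,

$$|N(I)-n\mu(I)|\le C\big((n\mu(I)\log n)^{1/2}+\log n\big).$$

For $C=C(D)$ we have $\mathbb P(\mathcal D_n)\ge1-n^{-D}$. To see this, apply Bernstein's inequality to the intervals whose endpoints are quantiles of $\mu$ of order $j/n$, and bracket the other intervals by these.

**Lemma 3.** *Assume (D) and $\liminf_{u\to0}G(u)/u>0$. Let $h\to0$, $r\to0$, $m$ and the modulus $\omega$ depend on $n$, with $h\le\delta(\omega)$. Put $N=n\mu(I_h)$. If $\omega(h)=O(r)$, $m=O(Nr)$ and $\log n=O(Nr^2)$, then $\Delta(\omega,m,C_0\log n)=O(r)$ uniformly on $\mathcal D_n$.*

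*Proof.* Let $u\in\mathcal F(\omega)$ be hidden, and let $P\in V_K$ be within $\omega(h)$ of $u$ on $I_h$. Put $S=\sup_{I_h}|P|$. By equivalence of norms on $V_K$, $|P|\ge S/2$ on a subinterval of length $ch$. On $\mathcal D_n$, this subinterval contains at least $cN$ design points, by (A.2) and $N/\log n\to\infty$.

Suppose that $S/2-\omega(h)\ge zr$ for a constant $z$. For large $n$, we then have $G(|u|)\ge czr$ at these points. At least half of them lie in $A$, or at least half lie outside $A$. So (3.1) gives $cNzr\le m$ or $cNz^2r^2\le C_0\log n$. Both fail if $z$ is large enough. Hence $|u(0)|\le S+\omega(h)=O(r)$. □

*Proof of Theorem 2.* Put $h^*=h_n\vee\bar h_n$, $r=\omega(h^*)$ and $N=n\mu(I_{h^*})$. Then $r\le r_n+\bar r_n\to0$. By (3.4) and (A.1), $\log n=O(Nr^2)$ and $m=O(Nr)=o(N)$. We work on the intersection of $\mathcal D_n$ with the event of Theorem 1 for $\eta=1$.

For $h\le h^*$ we have $\widehat N(h)\le2N$. One of the equations (3.4) holds at $h^*$, so $\tau(h)\ge cr$. By regular variation, we can choose a dyadic $h\le h^*$ with $h\asymp h^*$ and $\omega(h)\le cr$. Then $f$ satisfies (2.2) at $h$, so $\widehat h\ge h$. Moreover $\widehat N(h)\asymp N$, so $\tau(h)\le Cr$.

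If $g$ satisfies (2.2) at $\widehat h$, then $\operatorname{osc}g(I_h)\le\tau(\widehat h)\le\tau(h)$. Thus $f-g\in\mathcal F(\omega')$ for the constant modulus $\omega'=2Cr$ on $(0,h]$. Theorem 1 and Lemma 3 give

$$|g(0)-f(0)|\le2\Delta(\omega',4m,C_0\log n)=O(r).$$

The complementary event contributes at most $2n^{-D}(n+Q)^p=O(r_n^p)$ to the $p$-th moment. □

### 5.2. Preparatory results and proof of Theorem 3 and Proposition 1

All our lower bounds use the following coupling. Take two regression functions $f,f'$ with the same design, put $u=f-f'$, and let $A\subset\{1,\dots,n\}$. Couple each pair of responses with index in $A$ maximally and independently. The $i$-th pair then disagrees with probability

$$2G(|u(X_i)|/2)\le|u(X_i)|/(\sqrt{2\pi}\,\sigma). \tag{5.9}$$

Independently, couple the two vectors of remaining responses maximally. They coincide with probability $2\Phi(-b/2)$, where $b^2=\sigma^{-2}\sum_{i\notin A}u(X_i)^2$.

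Suppose that the two samples disagree in at most $m+m'$ places. One adversary overwrites up to $m$ of these responses with those of the other sample, and the second adversary does the same with the rest. The observed samples are then *identical*. Both adversaries are legitimate, since each can draw the other sample from its conditional law.

**Lemma 4.** *There is $C=C(K)\ge1$ such that every $u\in\mathcal F(\omega+\omega')$ can be written as $f-f'$ with $f\in\mathcal F(C\omega)$ and $f'\in\mathcal F(C\omega')$.*

*Proof.* Assume $\delta:=\delta(\omega)\le\delta(\omega')$. Put $W=\omega+\omega'$ and $t_j=2^{-j}\delta$. Choose $P_j\in V_K$ with $P_j(0)=u(0)$ and $|u-P_j|\le2W(t_j)$ on $I_{t_j}$. Define

$$u_j=(u-P_j)\mathbf 1_{I_{t_j}}-(u-P_{j+1})\mathbf 1_{I_{t_{j+1}}}.$$

On $I_{t_{j+1}}$ this is a polynomial vanishing at $0$, so $|u_j(x)|\le CW(t_j)(|x|/t_j)\mathbf 1\{|x|\le t_j\}$. Set

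$$f'=-\sum_j\frac{\omega'(t_j)}{W(t_j)}u_j,\qquad f=u+f'.$$

On $I_{t_i}$, the terms of $f'$ with $j<i$ are polynomials, and the others add up to at most $C\omega'(t_i)$. Also $f'=0$ outside $I_\delta$. By doubling, $f'\in\mathcal F(C\omega')$. On $I_\delta$ we have $f=P_0+\sum_j\omega(t_j)u_j/W(t_j)$, so the same argument applies to $f$. □

*Proof of Theorem 3.* Let $u\in\mathcal F(\omega+\omega')$ be $(c(m+m'),c\log n)$-hidden. After division by the constant of Lemma 4, it is still hidden and equals $f-f'$ with $f\in\mathcal F(\omega)$ and $f'\in\mathcal F(\omega')$.

Add to $A$ the indices with $|u(X_i)|>\sigma$. Since $G(z)\ge\min(z/\sigma,1)/3$ and $m+m'\ge\log n$, we now have

$$\sum_{i\in A}G(|u(X_i)|)\le4c(m+m'),\qquad b^2\le9c\log n.$$

For $c\le1/16$, the expected number of disagreements in $A$ is at most $(m+m')/2$. By Markov's inequality, the observed samples are identical with probability at least $\Phi(-b/2)$. This exceeds $2n^{-D}$ if $c$ is small and $n\ge n_0$. Some value of the estimator is therefore within $R(\theta)$ of $f(0)$ and within $R(\theta')$ of $f'(0)$. Hence $R(\theta)+R(\theta')\ge|u(0)|$, and the theorem follows after decreasing $c$. □

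*Proof of Proposition 1.* Take $f=0$ with $m$ outliers, and $f'=(\bar r_n/2)\mathbf 1_{I_{\bar h_n}}$ with none. By (A.1), $f'\in\mathcal F_\delta(\omega,Q)$ for large $n$. Let $A$ contain all indices. By (5.9) and (3.4), the expected number of disagreements is at most $m/2$. So the observed samples are identical with probability at least $1/2$, and in that case one of the two errors is at least $\bar r_n/4$. □

### 5.3. Preparatory results and proof of Theorem 4

**Lemma 5.** *(a) Let $\nu_n$ be measures with $\nu_n(I)\to\nu(I)$ for every bounded interval $I$. Suppose that, for all $t,z>0$,*

$$\limsup_n\operatorname{osc}g_n([-t,t])\le t^s,\qquad\limsup_n\int_{[-t,t]}\min(|g_n|,z)\,\mathrm d\nu_n\le1.$$

*Then $\limsup_n|g_n(0)|$ is finite and at most $E_s$.*

*(b) $E_s$ is finite, positive and continuous in $s>0$. The supremum in (4.1) can be restricted to bounded, compactly supported $g$ with $\int|g|\,\mathrm d\nu<1$.*

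*Proof.* (a) Let $P_{n,t}\in V_K$ be a best approximation of $g_n$ on $[-t,t]$. For fixed $t$, these polynomials stay bounded. Otherwise, along a subsequence, $|g_n|\to\infty$ uniformly on some fixed nondegenerate interval $I$, and then $z\nu(I)\le1$ for all $z$.

Pass to a subsequence along which $|g_n(0)|$ tends to its upper limit and $P_{n,t}\to P_t$ for every rational $t>0$. The interval

$$\bigcap_{t\in\mathbb Q,\ t>|x|}[P_t(x)-t^s,\,P_t(x)+t^s]$$

contains every limit point of $g_n(x)$. Let $g(x)$ be its point nearest to $0$. Then $g(0)=\lim g_n(0)$, we have $\operatorname{osc}g([-t,t])\le t^s$ for all $t$, and

$$|g(x)|=\sup_{t\in\mathbb Q}\,(|P_t(x)|-t^s)_+\mathbf 1\{|x|<t\}.$$

A maximum over finitely many $t$ in this formula is bounded, compactly supported and piecewise continuous. It is also at most $|g_n|+o(1)$, uniformly in $x$. Its $\nu$-integral is therefore at most $1$. By monotone convergence $\int|g|\,\mathrm d\nu\le1$, so $|g(0)|\le E_s$.

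(b) Part (a) with $\nu_n=\nu$ gives finiteness and upper semicontinuity. The function $\mathbf 1_{[-1,1]}$ gives positivity.

Let $g$ be feasible in (4.1), with best approximations $P_t$. Equivalence of norms on $V_K$ gives $\sup_{[-t,t]}|g|\le Ct^s$ for $t\ge1$. Let $g_j$ equal $P_{2^{-j}}$ for $|x|\le2^{-j}$, $g$ for $2^{-j}<|x|\le2^j$, and $0$ elsewhere. Then

$$\operatorname{osc}g_j([-t,t])\le t^s+2^{-js}\mathbf 1\{2^{-j}<t\}+C2^{js}\mathbf 1\{2^j<t\}.$$

The average of $g_{J+1},\dots,g_{2J}$ thus has oscillation at most $(1+C/J)t^s$. Its value at $0$ is within $2^{-Js}$ of $g(0)$, and its $L^1(\nu)$ norm is at most $1+2^{-Js}$. It is bounded, compactly supported and polynomial near $0$. After division by a factor that tends to $1$ as $J\to\infty$, it has norm less than $1$ and is feasible for all exponents close enough to $s$. This proves lower semicontinuity and the last assertion. □

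We identify $(s,L)\in\Sigma$ with the modulus $Lh^s$ on $(0,\delta]$.

**Lemma 6.** *Assume (D) and Gaussian noise. Given $\Sigma$, $\eta$ and $C_0$, there is $C$ such that, on $\mathcal D_n$, for $n\ge C$, $m\le n/C$ and $\omega,\omega'\in\Sigma$,*

$$\Delta(\omega+\omega',m,C_0\log n)\le(1+\eta)\big(\psi_n(\omega,m)+\psi_n(\omega',m)\big)+C\big(r_n(\omega)+r_n(\omega')\big).$$

*The same holds when $\omega'$ and its two terms are omitted.*

*Proof.* Suppose not, and take counterexamples with $C\to\infty$. Along a subsequence, the two exponents converge, say to $s\le s'$. Put $W=\omega+\omega'$, and let $h$ and $\bar h$ solve (3.4) for $W$. Both tend to $0$, and they do not exceed the corresponding solutions for $\omega$ or $\omega'$. In particular, $W(h)\le r_n(\omega)+r_n(\omega')$.

If $\bar h=O(h)$ along a subsequence, Lemma 3 applied at $h\vee\bar h$ gives $\Delta=O(W(h))$, a contradiction. So $\bar h/h\to\infty$. With $r=W(\bar h)$ and $N=n\mu(I_{\bar h})$, we then have

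$$Nr^2/\log n\to\infty,\qquad m=Nr/(\sqrt{2\pi}\,\sigma),\qquad W(t\bar h)/r\to t^s.$$

Let $u_n\in\mathcal F(W)$ be hidden. Put $g_n(t)=u_n(t\bar h)/r$ and $\nu_n=N^{-1}\sum_i\delta_{X_i/\bar h}$. On $\mathcal D_n$, (A.2) gives $\nu_n(I)\to\nu(I)$. By (3.1) and the Cauchy–Schwarz inequality, for fixed $t$,

$$\sum_{i:\,|X_i|\le t\bar h}G(|u_n(X_i)|)\le m+O\big((N\log n)^{1/2}\big)=(1+o(1))m.$$

Since $G(z)\sim z/(\sqrt{2\pi}\,\sigma)$ as $z\to0$, Lemma 5(a) applies and gives

$$\Delta\le(E_s+o(1))\big(\omega(\bar h)+\omega'(\bar h)\big).$$

Here $\omega(\bar h)\le\bar r_n(\omega,m)$ and $\omega'(\bar h)\le\bar r_n(\omega',m)$. If $s<s'$, then also $\omega'(\bar h)=o(\omega(\bar h))$. Whether $s=s'$ or $s<s'$, the continuity of $E_s$ yields a contradiction. The proof without $\omega'$ is the same. □

*Proof of Theorem 4. Upper bounds.* By (3.4), $\psi_n(\omega,m)/m$ is nonincreasing in $m$. Hence $\psi_n$ is subadditive in $m$, and $\psi_n(\omega,(1+\eta)m)\le(1+\eta)\psi_n(\omega,m)$. By (3.4) and (3.5),

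$$\psi_n(2\omega,2m)=2\psi_n(\omega,m),\quad\psi_n(\omega,2m)\sim2^\alpha\psi_n(\omega,m),\quad\psi_n(2\omega,m)\sim2^{1-\alpha}\psi_n(\omega,m). \tag{5.10}$$

We may assume $\eta\le1$. We work on the intersection of $\mathcal D_n$ with the event of Theorem 1. The complement is handled as in the proof of Theorem 2.

For part 1, take the midpoint between the infimum and the supremum of

$$\{g(0):g\in\mathcal F(\omega),\ \operatorname{out}(g)\le m\}.$$

This set contains $f(0)$, and its elements satisfy (3.2) with modulus $2\omega$. By Lemma 6, the error of the midpoint is at most

$$\tfrac12(1+\eta)\Delta\big(2\omega,2(1+\eta)m,C_0\log n\big)\le(1+\eta)^3\psi_n(\omega,m)+O(r_n).$$

For part 2, use $\widehat f_n^R$ with $\Theta=\Sigma\times\{m\}$ and

$$R(\omega,m)=(1+\eta)^3\psi_n(\omega,2m)+2Cr_n(\omega).$$

For part 3, use $\widehat f_n^R$ with $\Theta=\{(\omega,m'):m'\le n/(4C)\}$ and

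$$R(\omega,m')=(1+\eta)^3\psi_n(2\omega,m')+Cr_n(2\omega).$$

Here $C$ comes from Lemma 6, applied to $\Sigma$ and to $\{2\omega\}$ respectively. That lemma and subadditivity give (3.3) in both cases. Corollary 1 and (5.10) yield the stated bounds, since $\eta$ is arbitrary.

*Lower bounds.* As $r_n=o(\bar r_n)$, we have $m\to\infty$. By Lemma 5(b), choose a bounded, compactly supported, feasible $g$ with $\int|g|\,\mathrm d\nu<1$ and $g(0)\ge(1-\eta)E_s$.

Let $(\omega^*,M)$ be one of $(2\omega,2m)$, $(\omega,2m)$ and $(2\omega,m)$. Let $\bar h$ solve the second equation in (3.4) for this pair, and put $u(x)=\omega^*(\bar h)g(x/\bar h)$. Then

$$u\in\mathcal F(\omega^*),\qquad\|u\|_\infty\to0,\qquad u(0)\ge(1-\eta)\psi_n(\omega^*,M).$$

Use the coupling of Section 5.2 with $A=\{1,\dots,n\}$. By (5.9) and (A.2), the number of disagreements is binomial with mean at most $M(\int|g|\,\mathrm d\nu+o(1))$. It is therefore at most $M$ with probability tending to $1$. On that event the observed samples are identical in each of the following three situations.

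- For $(2\omega,2m)$, take $f=u/2$ and $f'=-u/2$, each with $m$ outliers. By convexity of $|\cdot|^p$, one of the two risks is at least $(1-o(1))u(0)/2$.
- For $(\omega,2m)$, take $f=u$ and $f'=0$, each with $m$ outliers. By assumption the estimator is $o_{\mathbb P}(\psi_n)$ under $f'$, so its risk at $f$ is at least $(1-o(1))u(0)$.
- For $(2\omega,m)$, take $f=u/2$ with $m$ outliers and $f'=-u/2$ with none. By assumption the estimator is $f'(0)+o_{\mathbb P}(\psi_n)$ under $f'$, so its risk at $f$ is at least $(1-o(1))u(0)$.

It remains to apply (5.10) and let $\eta\to0$. □

## Appendix A. Facts used on regular variation

A positive function $\omega$ varies regularly at $0$ with index $s$ if $\omega(th)/\omega(h)\to t^s$ as $h\to0$, for each $t>0$. The following facts are in Bingham *et al.* [1, Sect. 1.5]. The convergence is locally uniform in $t$. If $s>0$, the generalised inverse of $\omega$ varies regularly with index $1/s$, which gives (3.5). For $\omega\in\mathrm{RV}(s)$ with $s>0$ and fixed $\delta$,

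$$\sup_{t\le h}\omega(t)\sim\omega(h)\sim\inf_{h\le t\le\delta}\omega(t)\qquad\text{as }h\to0. \tag{A.1}$$

Under (D), Karamata's theorem gives $\mu(I_h)\sim2h\mu(x_0+h)/(1+\beta)$. With Scheffé's lemma, it follows that for every $T>0$,

$$\int_{-T}^T\Big|\frac{h\,\mu(x_0+ht)}{\mu(I_h)}-\frac{1+\beta}2|t|^\beta\Big|\,\mathrm dt\to0\qquad\text{as }h\to0. \tag{A.2}$$
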